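# How much one sample of a periodic probability distribution can reveal, or on the Shannon limit of frequency estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A qubit precessing at an unknown frequency yields one noisy bit per measurement, and the experimenter chooses only how long to wait. We ask how many binary digits of the frequency each measurement can deliver. For visibility $\eta$, we show that the answer is exactly the Shannon capacity of the readout, $1-h\big(\frac{1-\eta}{2}\big)$, where $h$ is the binary entropy. Choosing a waiting time is therefore as informative as asking an arbitrary yes-or-no question. The protocol adds waiting times so that a measurement becomes a parity check on widely separated digits. We then prove that a single-peaked periodic distribution reaches its Shannon limit if and only if its maximum and minimum lie half a period apart and sum to one. No fixed number of rounds of feedback is enough. Finally, we treat finite $T_2$.

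---

*Introduction.* Adaptively timed measurements in a fixed basis can locate the frequency of a qubit with an error that falls exponentially in the number of measurements [1, 2]. Ferrie, Granade and Cory [1] derived the exponent of a greedy strategy under a Gaussian approximation. It amounts to $0.33$ bits per measurement, and related update rules remain in use [3, 4]. They contrast this with the one bit per measurement of phase estimation, which uses controls that their model lacks. Limited visibility enters their Cramér-Rao bound as a constant factor. Here, we find the exact number of bits per measurement available in their model, at every visibility. We also identify the periodic distributions for which this number equals the Shannon limit.

The closest earlier work is on iterative phase estimation [5, 6]. With adjustable phase shifts and no noise, $n$ digits cost $n+O(1)$ measurements at fixed confidence [7]. With noise, the usual remedy is to repeat each digit and vote, at a cost of $O(n\log n)$ [8]; the allocation of repetitions is studied in [9]. Svore, Hastings and Freedman [10] showed that $O(n)$ random measurements suffice if exponential postprocessing is allowed. They also used sums of powers of two, as we will, in an efficient noiseless algorithm with $O(n\log^* n)$ measurements. We know of no earlier determination of the optimal constant for any visibility $0<\eta<1$.

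In information theory, noisy threshold questions are known to attain capacity, even for asymmetric noise [11, 12], whereas group codes in general do not [13]. Our impossibility result is an analogue of the latter fact for strategies with unlimited feedback and arbitrary real times.

We begin with the model and the Shannon bound. We then give the protocol, determine when the bound is out of reach, and discuss examples and dephasing. The proofs are completed in the appendices.

*Problem statement.* We measure time in units of $2\pi$, so that phases lie in $\mathbb T=\mathbb R/\mathbb Z$. We write $\|x\|$ for the distance to the nearest integer and $\chi(x)=e^{2\pi ix}$. Logarithms are to base two.

A *fringe* is a Lipschitz function $p:\mathbb T\to[0,1]$ with a maximum $p_0$ at $a_0$ and a minimum $p_1$ at $a_1$, strictly monotone on both arcs between them. A measurement at time $t\ge0$ returns $d\in\{0,1\}$ with
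$$\Pr(0|\omega,t)=p(\omega t),$$
where $\omega$ is uniform on $(0,1)$. A qubit prepared in $|+\rangle$, evolved under $\omega\sigma_z/2$ and measured along $x$ with readout errors has
$$p(\theta)=p_1+(p_0-p_1)\cos^2\pi\theta .$$
The model of [1] with visibility $\eta$ and $T_2=\infty$ is the case $p_0=(1+\eta)/2$, $p_1=(1-\eta)/2$.

A strategy chooses each time $t_k$, possibly at random, from the record $D_{k-1}=(d_1,\dots,d_{k-1})$. After $N$ measurements it reports $\hat\omega$. Our figure of merit is the *rate* $R(p)$, the supremum of those $\rho$ for which some sequence of strategies achieves
$$\Pr\big(|\hat\omega-\omega|>2^{-\rho N}\big)\to0 .$$
The rate counts measurements, not total evolution time. Implied constants below depend only on $p$ unless we say otherwise.

It will be useful to consider also measurements with an *offset* $\phi$, for which $\Pr(0)=p(\omega t+\phi)$. Our upper bounds allow offsets. Our protocol does not require them.

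*Information upper bound.* Let $W$ be the binary channel formed by the two extremes of the fringe, $W(0|x)=p_x$. If its input is $0$ with probability $q$, it carries
$$J(q)=h\big(qp_0+(1-q)p_1\big)-qh(p_0)-(1-q)h(p_1)$$
bits. This function is strictly concave and vanishes at $0$ and $1$. Its maximum, the capacity $C$, is attained at a unique $q_*$.

Write $p(\theta)=\lambda(\theta)p_0+(1-\lambda(\theta))p_1$. Let $\theta_k=\omega t_k+\phi_k$ and $q_k=\mathbb E[\lambda(\theta_k)|D_{k-1}]$. Then
$$I(\omega;d_k|D_{k-1})=\mathbb E\,J(q_k)-\mathbb E\,J(\lambda(\theta_k))\le C .$$
With the notation $\langle\,\cdot\,\rangle=N^{-1}\sum_k\mathbb E[\,\cdot\,]$, summing over $k$ gives
$$C-\frac{I(\omega;D_N)}N=\big\langle C-J(q_k)\big\rangle+\big\langle J(\lambda(\theta_k))\big\rangle . \tag{1}$$
If $|\hat\omega-\omega|\le2^{-n}$ with probability at least $1-\delta$, Fano's inequality gives
$$I(\omega;D_N)\ge(1-\delta)(n-1)-1. \tag{2}$$
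Hence $R(p)\le C$.

Equation (1) shows why equality is demanding. At almost every step, the phase must be known to lie near an extreme of the fringe, while the identity of that extreme remains uncertain. Measurements on the slope, as in the Gaussian strategies, fail the first requirement. Repeated measurements of one digit fail the second.

*Achieving the bound with parity checks.* Both requirements can be met by working on many digits at once.

**Result 1.** *Suppose $a_1-a_0=\frac12$. There is a strategy without offsets that uses*
$$N=\frac{n}{J(1/2)}+O(\sqrt n\log n)$$
*measurements, at times $O(n^32^n)$, and achieves $|\hat\omega-\omega|\le 2^{-n}$ with probability $1-O(1/n)$.*

A symmetric channel has $q_*=\frac12$. For the qubit with visibility $\eta\in(0,1]$, we therefore have
$$R=1-h\Big(\frac{1-\eta}2\Big). \tag{3}$$

The strategy first obtains a rough estimate $\tilde\omega$. An offset $\phi\in[0,1)$ can then be imitated by waiting an extra time $\phi/\tilde\omega$, much as [1] adjusts its times to reach the slope of the fringe. So we describe the remaining steps using offsets.

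Let $u_j=2^j\omega \bmod 1$ and $\epsilon=2n^{-3}$. Call $v_j\in[0,1)$ a *good* estimate if $\|v_j-u_j\|\le\epsilon$. If $v_{j+1}$ is good, there is a unique bit $x_j$ with
$$\Big\|u_j-\frac{v_{j+1}+x_j}2\Big\|\le\frac\epsilon2 , \tag{4}$$
and learning it gives the good estimate $v_j=(v_{j+1}+x_j)/2$. This is the usual step of iterative phase estimation.

Put $b=\lceil\sqrt{n+1}\,\rceil$ and divide the indices into classes
$$G_\ell=\{j:\ 0\le j\le n,\ \ j\equiv n-\ell \pmod b\},\qquad \ell=0,\dots,b-1,$$
each of size at most $b$. Good estimates on $G_0$ are obtained directly, at a total cost of $O(b\log n)$ measurements (Appendix A).

Now suppose we hold good estimates on $G_{\ell-1}$. For a subset $S\subseteq G_\ell$ and a bit $w$, choose
$$t=\sum_{j\in S}2^j,\qquad \phi=a_0+\frac w2-\frac12\sum_{j\in S}v_{j+1} \pmod 1.$$
By (4),
$$\omega t+\phi=a_0+\frac{w\oplus x_S}2+O(b\epsilon)\pmod 1,\qquad x_S=\bigoplus_{j\in S}x_j . \tag{5}$$
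The phase thus sits at the maximum or the minimum according to a parity of our choice. In effect, we can send any affine encoding of the unknown bits $(x_j)_{j\in G_\ell}$ through $W$.

A good code recovers these bits at rate $J(1/2)$. They supply good estimates on $G_\ell$, which make the parities of the next class available. Only $G_0$ has to be learned inefficiently. Appendix B gives the code and the error analysis. It also shows that every rate below $J(1/2)$ is attainable with classical computation polynomial in $n$.

*Looseness of the bound for unbalanced fringes.* Call a fringe *balanced* if
$$a_1-a_0=\tfrac12\qquad\text{and}\qquad p_0+p_1=1 .$$
For other fringes, one might hope to use feedback to steer the phase onto the two extremes with probabilities $q_*$ and $1-q_*$. This turns out to be impossible.

**Result 2.** *We have $R(p)=C$ if and only if $p$ is balanced. For every other fringe the rate is strictly less than $C$, even with offsets.*

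The proof, in Appendix C, introduces a second observer who sees each past phase through slight Gaussian noise. We show that if the experimenter's distribution for the next phase has a nonzero first Fourier coefficient, then this observer can predict that phase almost exactly. If the phases are also confined to two points, the observer learns almost nothing, and so neither does the experimenter. Reaching capacity therefore requires $q_*\chi(a_0)+(1-q_*)\chi(a_1)=0$, which is equivalent to balance.

The repeated use of feedback in Result 1 is also unavoidable. Say that a strategy has $r$ *batches* if its measurements fall into $r$ consecutive groups of predetermined sizes, with the settings in each group depending only on the outcomes of earlier groups.

**Result 3.** *For every fringe and every fixed $r$, the rate attainable with $r$ batches is strictly less than $C$, even with offsets.*

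This is proved in Appendix D.

*Examples.* With visibility $\eta$, the Gaussian calculation of [1] reduces the variance by a factor $1-\eta^2/e$ per measurement. Its nominal rate is $-\frac12\log(1-\eta^2/e)$, which compares with (3) as follows.

| $\eta$ | Gaussian rule (nominal) | Optimal rate |
|---|---|---|
| $1$ | $0.331$ | $1$ |
| $0.8$ | $0.194$ | $0.531$ |
| $\eta\to0$ | $\eta^2/(2e\ln2)$ | $\eta^2/(2\ln 2)$ |

At low visibility, parity checks asymptotically save a factor of $e$ in the number of measurements.

Next, consider a qubit with unequal readout errors, $1-p_0\ne p_1$. Results 1 and 2 give $J(1/2)\le R<C$. For $p_0=1$ and $p_1=\frac12$, this reads $0.311<R<\log\frac54\approx0.322$. The loss is always below six percent, because $J(1/2)\ge\frac{e\ln2}{2}C$ for every binary-input channel [14].

*Extension to finite $T_2$.* Dephasing replaces $\eta$ by $\eta e^{-t/T_2}$, which changes each outcome probability by at most $t/T_2$. Apply Result 1 with $n=\lfloor\log T_2-5\log\log T_2\rfloor$. The law of the whole record changes by $O(n^42^n/T_2)=O(1/n)$ in total variation. Thus, for fixed $\eta$ and $T_2\to\infty$, the precision $2(\log T_2)^5/T_2$ is reached with probability tending to one after
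$$N=(1+o(1))\,\frac{\log T_2}{1-h\big(\frac{1-\eta}2\big)}$$
measurements. Damped probabilities still lie in $[p_1,p_0]$, so each measurement carries at most $C$ bits, and by (2) this count is optimal. It gives the shortest possible length of the exponential regime that precedes saturation at $T_2$ in the simulations of [1].

*Summary and conclusions.* With symmetric readout noise, control of the waiting time alone extracts digits of a frequency at the full capacity of the readout. Among single-peaked periodic distributions, this happens exactly for the balanced ones, and it needs an unbounded number of rounds of feedback. These results are asymptotic and concern the error achieved with high probability. We have not determined the optimal mean squared error, which is sensitive to rare failures, or the exact rate of an unbalanced fringe.

## Appendix A: Derivation of the Initial Estimates

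In this Appendix, we assume $a_1-a_0=\frac12$, $\omega\in[1/n,1-1/n]$ and $n$ large. Put $T=n^3$. We show that each of the following takes $O(\log n)$ measurements and fails with probability at most $n^{-2}$:

1. finding $\tilde\omega\ge 1/(2n)$ with $|\tilde\omega-\omega|=O(n^{-3})$, using no offsets and times at most $T$;
2. finding a good $v_j$, using offsets and times at most $2^jT$.

Both use random times, in the spirit of [10]. Write $p(\theta)=\sum_m\hat p_m\chi(m\theta)$. Since $p$ is Lipschitz, $\sum_m|\hat p_m|<\infty$. Also $\hat p_1\neq0$, because monotonicity gives
$$\int_{\mathbb T} p(a_0+\theta)\cos2\pi\theta\,d\theta=\int_{-1/4}^{1/4}\big[p(a_0+\theta)-p(a_0+\tfrac12-\theta)\big]\cos2\pi\theta\,d\theta>0 .$$

For the first task, draw $t$ uniformly from $[0,T]$. The variable $(1-d)\chi(-\nu t)$ has modulus at most one and mean
$$\Phi(\nu)=\sum_m\hat p_mK(m\omega-\nu),\qquad K(x)=\frac1T\int_0^T\chi(xt)\,dt .$$
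Here $|K(x)|\le1/(T|x|)$ and $|K(x)-1|\le\pi T|x|$. By Hoeffding's inequality and a union bound, $O(\log n)$ samples estimate $\Phi$ to within $|\hat p_1|/4$ on the whole grid $n^{-4}\mathbb Z\cap[1/(2n),1]$, except with probability $n^{-2}$. Let $\tilde\omega$ be the smallest grid point where the estimate has modulus at least $|\hat p_1|/2$.

At the grid point nearest $\omega$ we have $\Phi=\hat p_1+O(1/n)$, so this point passes the test. Fix a constant $\Lambda>4\sum_m|\hat p_m|/|\hat p_1|$. A grid point $\nu\le\omega-\Lambda/T$ is at distance at least $\Lambda/T$ from every integer multiple of $\omega$. It therefore has $|\Phi(\nu)|<|\hat p_1|/4$ and does not pass. Hence $|\tilde\omega-\omega|=O(1/T)$.

For the second task, draw $m$ uniformly from $\{1,\dots,T\}$ and $\phi$ uniformly from $\mathbb T$. Measure at time $m2^j$ with offset $\phi$. The mean of $(1-d)\chi(-mv-\phi)$ is
$$\frac{\hat p_1}T\sum_{m=1}^T\chi\big(m(u_j-v)\big).$$
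This equals $\hat p_1+O(1/n)$ at the point $v\in n^{-4}\mathbb Z/\mathbb Z$ nearest $u_j$. Its modulus is less than $|\hat p_1|/4$ when $\|u_j-v\|>2/T=\epsilon$. Under the same test as before, some grid point passes, and every point that passes is good.

## Appendix B: Analysis of the Parity Protocol

In this Appendix, we prove Result 1. The protocol is cut off after the stated number $N=O(n)$ of measurements. At a cost $O(1/n)$ in probability, assume that $\omega\in[1/n,1-1/n]$ and that $\tilde\omega$ is as in Appendix A.

Replacing an offset $\phi\in[0,1)$ by the delay $\phi/\tilde\omega\le 2n$ changes the phase by at most $|\omega/\tilde\omega-1|=O(n^{-2})$. The law of the whole record then changes by $O(1/n)$ in total variation, so we may analyze the protocol with exact offsets. The estimates on $G_0$ are all good except with probability $bn^{-2}$. We condition on them and on $\omega$, which fixes all the bits $x_j$ through (4).

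We use a random affine code [15] with the stopping rule of [16]. Let $\overline W(d)=\frac12[W(d|0)+W(d|1)]$, which is positive for both $d$. In stage $\ell=1,\dots,b-1$, draw $S\subseteq G_\ell$ and $w$ uniformly and afresh for each measurement. Every candidate $y\in\{0,1\}^{G_\ell}$ has a score, initially zero, to which the measurement adds
$$\log\frac{W(d\,|\,w\oplus y_S)}{\overline W(d)} .$$
The stage ends by accepting the first candidate whose score reaches $\gamma=b+2\log n$.

Consider an ideal run, in which outcomes have exactly the law $W(\cdot|w\oplus x_S)$ and each stage continues until the true candidate reaches $\gamma$. By (5), the real run can be coupled to it with failure probability $O(Nb\epsilon)=O(1/n)$, as long as no false candidate reaches $\gamma$.

For $y\ne x$, the bit $w\oplus y_S$ is uniform and independent of $w\oplus x_S$, and hence of $d$. So $2^{\text{score}}$ is a nonnegative martingale of mean one. By the maximal inequality, it ever reaches $2^\gamma$ with probability at most $2^{-\gamma}$. The union over all candidates and stages has probability at most $b2^{b-\gamma}=bn^{-2}$.

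The increments of the true candidates, across all stages, are independent and identically distributed. They are bounded, are at most $1$, and have mean $J(1/2)$. Each stage accumulates less than $\gamma+1$. If the run is unfinished after $M$ measurements, the first $M$ increments therefore sum to less than
$$b(\gamma+1)=n+O(\sqrt n\log n).$$
By Hoeffding's inequality, this has probability at most $1/n$ for a suitable $M=b(\gamma+1)/J(1/2)+O(\sqrt{n\log n})$. Adding the $O(b\log n)$ initial measurements gives the stated count.

We now hold good estimates $v_0,\dots,v_n$. Set $\omega_0=v_0$, and let $\omega_j$ be the point of $2^{-j}(v_j+\mathbb Z)$ nearest $\omega_{j-1}$. Since $\omega\in[1/n,1-1/n]$, we have $|\omega_0-\omega|\le\epsilon$. Since $3\epsilon<\frac12$, induction gives $|\omega_j-\omega|\le2^{-j}\epsilon$. Taking $\hat\omega=\omega_n$ proves Result 1.

For efficient decoding, fix $\rho<J(1/2)$ and use polar codes instead. For $L$ a large power of two, these are affine codes of length $L$ with $\lfloor\rho L\rfloor$ message bits and decoding time $O(L\log L)$. Their error probability over $W$ is at most $2^{-L^{1/3}}$ when the message and frozen bits are uniform [17]. Adding a known random string makes our message uniform. Take $L$ of order $\sqrt n$ and $b=\lceil(n+1)/\lfloor\rho L\rfloor\rceil$. Each class then fits in one message, and (5) transmits each code bit. The total is $n/\rho+o(n)$ measurements, and all processing, including that of Appendix A, takes polynomial time.

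## Appendix C: Derivation of the Balance Condition

In this Appendix, we prove Result 2. Balanced fringes have $R=C$ by Result 1. Conversely, suppose the rate with offsets equals $C$. Fixing the best random seeds and using (2), we obtain deterministic strategies with $N\to\infty$ along which (1) tends to zero. All limits are taken along this sequence.

*Consequences of optimality.* We first place the parameter on a circle. Put
$$u=\omega/N,\qquad m_k=\lfloor Nt_k\rfloor,\qquad \psi_k=m_ku+\phi_k ,$$
so that $\|\psi_k-\theta_k\|\le1/N$. Let $X_k\in\{0,1\}$ index the extreme nearest $\theta_k$, and define
$$z_k=\mathbb E[\chi(\psi_k)|D_{k-1}],\qquad z_*=q_*\chi(a_0)+(1-q_*)\chi(a_1).$$

Both terms on the right of (1) tend to zero. The continuous function $J(\lambda(\theta))$ vanishes only at $a_0$ and $a_1$, and $C-J(q)$ vanishes only at $q_*$. Moreover, $\chi(\theta)$ agrees with $\lambda(\theta)\chi(a_0)+(1-\lambda(\theta))\chi(a_1)$ at both extremes. Compactness therefore gives
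$$\big\langle\|\theta_k-a_{X_k}\|\big\rangle\to0,\qquad\big\langle|z_k-z_*|\big\rangle\to0 . \tag{6}$$

Fix $s\in(0,\frac14]$. Terms $o(1)$ may depend on $s$, but implied constants do not. Let $\tilde p=s+(1-2s)p$. The binary relative entropy satisfies $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y)\ln 2)$, so
$$\mathrm{kl}\big(p(\theta),\tilde p(\theta')\big)=O\big(s+\|\theta-\theta'\|^2/s\big). \tag{7}$$

*The second observer.* Let $Z_1,Z_2,\dots$ be independent centered Gaussians of variance $s^2$, independent of the experiment. Let $g$ be their density modulo one. The observer sees $Y_k=\psi_k+Z_k \bmod 1$ and holds the record $F_k=(D_k,Y_1,\dots,Y_k)$.

Let $P$ be the law of $(u,F_N)$. Define a second law $Q$ by making two changes: $u$ is uniform on all of $\mathbb T$, and $d_k=0$ with probability $\tilde p(Y_k)$. The settings $(m_k,\phi_k)$ remain the same functions of $D_{k-1}$. Unmarked expectations refer to $P$. The chain rule and (7) give
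$$\mathrm{KL}(P\|Q)=\log N+\sum_k\mathbb E\,\mathrm{kl}\big(p(\theta_k),\tilde p(Y_k)\big)=N\big(O(s)+o(1)\big).$$

Define
$$A_k=\mathbb E_Q[\chi(\psi_k)|F_{k-1}],\qquad A_k'=\mathbb E_P[\chi(\psi_k)|F_{k-1}].$$
The conditional means of $\chi(Y_k)$ under the two laws are these quantities multiplied by $e^{-2\pi^2s^2}\ge e^{-\pi^2/8}$. By data processing and the chain rule, the expected relative entropies between the two conditional laws of $Y_k$ given $F_{k-1}$ sum to at most $\mathrm{KL}(P\|Q)$. Pinsker's inequality and Cauchy-Schwarz now give
$$\big\langle|A_k-A_k'|\big\rangle=O(\sqrt s)+o(1). \tag{8}$$

*Bias implies predictability.* Under $Q$, the likelihood factors of the outcomes $d_j$ do not involve $u$. The posterior density of $u$ given $F_{k-1}$, evaluated at $u'$, is thus proportional to $\prod_{j<k}g(Y_j-m_ju'-\phi_j)$. The $m_j$ are integers, so we may substitute $u'=u+v$ on $\mathbb T$, where $u$ is the true value. This gives the identity $A_k=\chi(\psi_k)B_k$, with
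$$B_k=\frac{\int_{\mathbb T}\chi(m_kv)\prod_{j<k}g(Z_j-m_jv)\,dv}{\int_{\mathbb T}\prod_{j<k}g(Z_j-m_jv)\,dv} .$$

The variable $B_k$ depends only on $D_{k-1}$ and the $Z_j$. Under $P$, the $Z_j$ are independent of $(\omega,D_N)$. Hence $B_k$ and $\psi_k$ are independent given $D_{k-1}$. Writing $\beta_k=\mathbb E[B_k|D_{k-1}]$, we obtain
$$\mathbb E[A_k'-A_k|D_{k-1}]=z_k(1-\beta_k).$$
Since $|B_k|\le1$, we also have
$$\mathbb E\big[|A_k-\chi(\psi_k)|^2\,\big|\,D_{k-1}\big]=\mathbb E\big[|B_k-1|^2\,\big|\,D_{k-1}\big]\le2|1-\beta_k| .$$
Multiplying by $|z_k|$ and using (8) yields
$$\big\langle|z_k|\,|A_k-\chi(\psi_k)|^2\big\rangle=O(\sqrt s)+o(1). \tag{9}$$

*The coefficient $z_*$ vanishes.* Suppose $z_*\neq0$. Then (6) and (9) give
$$\big\langle|A_k-\chi(a_{X_k})|^2\big\rangle=O(\sqrt s)+o(1).$$
The observer can guess $X_k$ from $F_{k-1}$ by choosing whichever of $\chi(a_0)$ and $\chi(a_1)$ is nearer $A_k$. The average error probability is $O(\sqrt s)+o(1)$. For small $s$, Fano's inequality and concavity give
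$$\frac1N\sum_kH(X_k|F_{k-1})\le h\big(O(\sqrt s)\big)+o(1).$$
On the other hand,
$$I(\omega;D_N)\le I(\omega;F_N)\le\sum_k\Big[H(X_k|F_{k-1})+I(\omega;Y_k,d_k|X_k,F_{k-1})\Big].$$

The last mutual information is at most the expected relative entropy of the law of $(Y_k,d_k)$ given $(\omega,F_{k-1})$ with respect to any law determined by $X_k$. Choose the product law in which $Y_k$ has density $g(\cdot-a_{X_k})$ and $d_k=0$ with probability $\tilde p(a_{X_k})$. The Gaussian part contributes $O(\|\psi_k-a_{X_k}\|^2/s^2)$, and the binary part is bounded by (7). By (6), the average over $k$ is $O(s)+o(1)$.

Letting $N\to\infty$ gives $C\le h(O(\sqrt s))+O(s)$, which is false for small $s$. Thus $z_*=0$, which means $a_1-a_0=\frac12$ and $q_*=\frac12$.

Finally, put $\bar p=(p_0+p_1)/2$. Using $h'(x)=\log\frac{1-x}x$, we find
$$J'(1/2)=\int_0^{(p_0-p_1)/2}\log\frac{1-x^2/\bar p^2}{1-x^2/(1-\bar p)^2}\,dx .$$
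This has the sign of $\bar p-\frac12$. So $q_*=\frac12$ forces $p_0+p_1=1$, and the fringe is balanced.

## Appendix D: Strategies with Finitely Many Batches

In this Appendix, we prove Result 3, keeping the notation of Appendix C. Suppose $r$ batches attain rate $C$. As before, there are deterministic $r$-batch strategies along which (1) tends to zero. Then (6) holds and $a_1-a_0=\frac12$.

Pass to a subsequence along which each batch size, divided by $N$, converges. Let $\mathcal B$ be the first batch with a positive limit, and let $M$ be its size. It is preceded by $N_0=o(N)$ measurements, whose record we call $E$. No measurement carries more than $C$ bits, and the total shortfall is $o(N)$. The outcomes $D_{\mathcal B}$ of the batch therefore satisfy
$$I(\omega;D_{\mathcal B}|E)\ge CM-o(N). \tag{10}$$

Given $E$, the settings in $\mathcal B$ are fixed. Since $2a_0=2a_1$ in $\mathbb T$, (6) provides $\delta_N\to0$ such that, with probability $1-o(1)$, the point $u$ belongs to
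$$U_E=\Big\{v\in\mathbb T:\ \frac1M\sum_{k\in\mathcal B}\|2(m_kv+\phi_k-a_0)\|\le\delta_N\Big\}.$$
Put $\mu=2^{-N_0}N^{-2}$. The density of $u$ is at most $N$, and $E$ takes at most $2^{N_0}$ values. So the event that $u\in U_E$ while $U_E$ has measure below $\mu$ has probability at most $1/N$. With probability $1-o(1)$, then, $U_E$ has measure at least $\mu$.

Consider the translation-invariant pseudometric on $\mathbb T$ defined by
$$\Delta(v-v')=\frac1M\sum_{k\in\mathcal B}\|m_k(v-v')\| .$$
Any $v,v'\in U_E$ satisfy $\Delta(2(v-v'))\le2\delta_N$. The doubling map preserves Lebesgue measure, so a ball of radius $2\delta_N$ has measure at least that of $U_E$. When this is at least $\mu$, a maximal $4\delta_N$-separated set has at most $1/\mu$ points, and one of them lies within $4\delta_N$ of $u$. Call that point $V$, and put $V=0$ in the remaining case. Then
$$H(V|E)\le\log(1/\mu)=o(N),\qquad \mathbb E\,\Delta(u-V)\to0 .$$

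Bounding mutual information by relative entropy as in Appendix C, and using (7), we obtain for every fixed $s$
$$I(\omega;D_{\mathcal B}|E)\le H(V|E)+\sum_{k\in\mathcal B}\mathbb E\,\mathrm{kl}\big(p(\theta_k),\tilde p(m_kV+\phi_k)\big)=O(sM)+o(N).$$
For small $s$ this contradicts (10), which proves Result 3.

## References

[1] C. Ferrie, C. E. Granade and D. G. Cory, Quantum Inf. Process. **12**, 611 (2013); arXiv:1110.3067.

[2] A. Sergeevich, A. Chandran, J. Combes, S. D. Bartlett and H. M. Wiseman, Phys. Rev. A **84**, 052315 (2011).

[3] C. Granade and N. Wiebe, arXiv:2208.04526.

[4] F. Berritta *et al.*, arXiv:2501.05386.

[5] A. Yu. Kitaev, arXiv:quant-ph/9511026.

[6] R. B. Griffiths and C.-S. Niu, Phys. Rev. Lett. **76**, 3228 (1996); A. M. Childs, J. Preskill and J. Renes, arXiv:quant-ph/9904021.

[7] E. van den Berg, arXiv:1902.11168.

[8] M. Dobšíček, arXiv:0803.0909.

[9] M. A. Mahindrakar and A. Chatterjee, arXiv:2609.40128.

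[10] K. M. Svore, M. B. Hastings and M. Freedman, arXiv:1304.0741.

[11] M. Horstein, IEEE Trans. Inf. Theory **9**, 136 (1963).

[12] L. Gretta and E. Price, arXiv:2311.00840.

[13] R. Ahlswede, Ann. Math. Statist. **42**, 224 (1971).

[14] E. E. Majani and H. Rumsey, Proc. IEEE ISIT (1991); N. Shulman and M. Feder, IEEE Trans. Inf. Theory **50**, 1356 (2004).

[15] R. G. Gallager, *Information Theory and Reliable Communication* (Wiley, 1968), Sec. 6.2.

[16] Y. Polyanskiy, H. V. Poor and S. Verdú, IEEE Trans. Inf. Theory **57**, 4903 (2011).

[17] E. Arıkan, IEEE Trans. Inf. Theory **55**, 3051 (2009); E. Arıkan and E. Telatar, Proc. IEEE ISIT (2009).
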